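\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}

\title{The Pilot Complexity of Compressive Rate Estimation Without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEspecialpapernotice{(Preprint)}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many pilots a central
controller needs to predict the rates of all scheduling decisions in a
network of $N$ interfering links. The channel matrix need not be sparse
or of low rank. We assume only that, at every node, the cross gains
other than the $k$ largest sum to at most $A$ times the noise power. We
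give a non-adaptive protocol in which transmitters and receivers both
send pilots and only quantized magnitudes are fed back. With
$O(k\log N+A\eps^{-2}\log^{13}N)$ noisy pilots, the mean rate gap of the
scheduled users is at most $\eps$ for all $2^N$ schedules simultaneously.
Each estimate is computed by linear programming. Conversely, even
adaptive and noiseless protocols need $\Omega(\min\{N,k+A/\eps^2\})$
pilots. The reverse pilots are essential. For a large constant $A$,
forward pilots alone require $\Omega(N)$ channel uses to reach a given
fraction of the optimal sum rate, whereas polylogarithmically many
two-way pilots come arbitrarily close to the optimum.
\end{abstract}

\section{Introduction}

In network-assisted device-to-device (D2D) communication, a controller
selects the links that share a resource block. To choose well it must
predict the rates of schedules that it has never tried. These rates
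depend on $N^2$ channel gains, and orthogonal training spends $N$ channel
uses to measure them.

Schreck, Jung and Sta\'nczak \cite{SJS} proposed compressive rate
estimation to reduce this cost. All transmitters send $M\ll N$ pilots at
once, and the controller estimates rates from the superpositions. If
every receiver hears only $k$ transmitters, $O(k\log(N/k))$ pilots
suffice. Those authors emphasize that the controller needs rates and not
channel vectors. Nevertheless, their guarantee for non-linear decoding
goes through channel recovery and says nothing when the interference is
spread over many weak links. The bound they state for linear decoding
grows with the size of the schedule. Scaling laws for neighbor discovery
\cite{ZLG} and for learning interference graphs \cite{YDN} also rest on a
small number of neighbors. This leaves a basic question: \emph{can rates
be estimated from few pilots when the channel cannot?}

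Signaling in both directions is familiar from distributed scheduling
\cite{FlashLinQ} and beamformer training \cite{SBH}, where it steers the
network toward one operating point. In numerical linear algebra, a pilot
is a matrix-vector product. Nearly tight bounds are known there for
approximation with a given sparsity pattern \cite{Fixed,MR} and from a
finite family, where products with the transpose are known to help
\cite{Structured}. Closest in spirit to our work are the approximations
of a matrix from sampled rows and columns \cite{FK,DKM,RV}. Those methods
read entries of the matrix they approximate, and their error is measured
against a norm of the whole matrix. Here a pilot returns a noisy product
with the complex channel matrix, while rates depend on the squared moduli
of its entries. Moreover, the error must be small relative to the
interference of the schedule at hand.

\subsection{Our Contribution}

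We answer the question affirmatively and find the price. Up to
logarithmic factors, the number of pilots needed is
\begin{equation}\label{eq:law}
  \min\{N,\;k+A/\eps^2\}.
\end{equation}
Thus strong interferers are paid for by their number, and weak ones only
by their total power. The results are as follows.
\begin{itemize}
\item \emph{Achievability} (Theorem~\ref{thm:main}): one non-adaptive
  round of two-way sounding serves all schedules and all power
  allocations. It tolerates noise and quantization and requires
  reciprocity of magnitudes only. Near-optimal pairing follows
  (Corollary~\ref{cor:pair}).
\item \emph{Converse} (Theorem~\ref{thm:conv}): no protocol beats
  \eqref{eq:law} by more than a constant factor.
\item \emph{Separation} (Theorem~\ref{thm:oneway}): with forward pilots
  only, as in \cite{SJS}, good scheduling takes $\Omega(N)$ pilots even
  when $k=0$ and $A$ is constant.
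\end{itemize}
Our guarantee concerns the mean over the scheduled users, and a few
randomly chosen nodes send strong pilots. Theorem~\ref{thm:limits} shows
that a non-adaptive protocol of polylogarithmic length can avoid neither
feature.

Several tools are borrowed. The pilots are CountSketch matrices
\cite{CCF} applied to nested random subsets, as in streaming algorithms
\cite{IW,AKO}. The estimate is a telescoping sum, as in multilevel Monte
Carlo \cite{Giles}. Lemma~\ref{lem:half} uses Maurey's empirical method
\cite{Pisier} in the manner of margin bounds \cite{SFBL}, and repeated
random halving appears in \cite{Talagrand}. The new element is the
decoder. It uses the reverse measurements to replace any given schedule
by an equivalent one on the sampled transmitters.

\subsection{Notation}

We write $\set N=\{1,\dots,N\}$, $t_+=\max\{t,0\}$ and
$l\vee m=\max\{l,m\}$. Inequalities, absolute values and scalar functions
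act entrywise on vectors and matrices. A scalar added to a vector is
added to every entry. The entrywise square of $D$ is $D^{\circ2}$.
Logarithms are natural unless a base is shown, and $c,C$ are positive
absolute constants.

\section{System Model}

The channel from transmitter $j$ to receiver $i$ on the resource block
under consideration is $h_{ij}\in\mathbb C$, and $H=(h_{ij})$. The
maximal data power and the noise variance are normalized to one. The
\emph{cross gain matrix} $X$ has entries $x_{ij}=|h_{ij}|^2$ for $i\ne j$
and $x_{ii}=0$. A power allocation $s\in[0,1]^N$ causes the interference
$I(s)=Xs$. A schedule $\set S\subseteq\set N$ is identified with its
indicator vector, and user $i\in\set S$ has the rate
\[
  r_i(\set S)=\log\Bigl(1+\frac{|h_{ii}|^2}{1+I_i(\set S)}\Bigr).
\]

\begin{definition}[Channel class]
For an integer $k\ge0$ and $A\ge1$, the class $\set H(k,A)$ consists of
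all $H$ such that, in each row and each column of $X$, the entries other
than the $k$ largest sum to at most $A$.
\end{definition}

The phases, the direct gains and the sizes of the $k$ largest entries are
arbitrary. No statistical or geometric model is assumed.

A \emph{forward pilot} is a vector $\phi\in\mathbb C^N$ sent by the
transmitters. Receiver $i$ observes $\sum_jh_{ij}\phi_j$ plus independent
$\CN(0,1)$ noise. A \emph{reverse pilot} $\psi\in\mathbb C^N$ is sent by
the receivers, and transmitter $j$ observes $\sum_ih'_{ij}\psi_i$ plus
such noise. We assume only $|h'_{ij}|=|h_{ij}|$. The controller knows the
pilots and receives reports over error-free feedback links. The total
number of pilots is $M$.

\section{Rate Estimation Based on Two-Way Measurements}

Table~\ref{tab:protocol} outlines the protocol. Given an accuracy
$\eps\in(0,1)$ and a failure probability $\rho\in(0,1)$, we set
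\begin{gather*}
  L=\lceil\log_2(16N/\rho)\rceil,\qquad \gamma=2(1+1/L),\qquad
  \Lambda=2500L^5,\qquad \delta=\eps/4,\\
  \beta=\frac{\delta}{1000L^2},\qquad \theta=\frac{\delta}{2000L^4},\qquad
  \omega_m=\frac{2^{-m}\theta}{3\Lambda},\qquad
  \nu_m=\frac{\sqrt{\beta\omega_m}}{4}.
\end{gather*}
Note that $L\ge4$ and $\gamma^m\le e2^m$ for $m\le L$. By $[t]_m$ we
denote $t$ clipped to the interval $[-\omega_m,\omega_m]$.

\begin{table}[htb]
\caption{Two-way measurement and rate estimation protocol.}
\label{tab:protocol}
\centering
\begin{tabular}{|p{.18\linewidth}|p{.7\linewidth}|}
\hline
Transmitters & Send pilots in $L$ stages. After each stage a random half
falls silent and the others double their power.\\
Receivers & Report quantized magnitudes. Then send pilots in the same
way.\\
Transmitters & Report quantized magnitudes.\\
Controller & Solve $L$ linear programs for each schedule of interest.\\
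\hline
\end{tabular}
\end{table}

\subsection{Random Channel Measurement}

Let $\set C_0=\set N$, and obtain $\set C_{m+1}$ by keeping each element
of $\set C_m$ independently with probability $1/2$. Forward stage $m$,
for $0\le m<L$, consists of $8L+1$ frames, each having
\[
  b_m=\bigl\lceil256\bigl(2^{1-m}(k+1)+2A/\nu_0^2+4L\bigr)\bigr\rceil
\]
slots. In every frame, each transmitter in $\set C_m$ independently picks
a uniform slot and a uniform sign, and sends $\pm16/\nu_m$ in that slot.
Each receiver multiplies the magnitude of each observation by $\nu_m/16$,
rounds it to the nearest multiple of $\nu_m$, and reports the result.

For $j\in\set C_m$, let $a^{(m)}_{ij}$ be the median over the frames of
the report of receiver $i$ in the slot chosen by $j$. The controller
forms the matrix $F_m$ on $\set N\times\set C_m$ with entries
$(a^{(m)}_{ij}-\nu_m)_+^2$ for $i\ne j$ and $0$ for $i=j$.

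The reverse phase is an independent copy with the roles exchanged. It
uses nested sets of receivers $\set N=\set R_0\supseteq\dots\supseteq
\set R_L$ and yields matrices $G_l$ on $\set R_l\times\set N$. We put
$F_L=G_L=0$. Statements about a matrix always refer to the index set on
which it is defined.

\subsection{Interference Estimator}

Later stages measure fewer columns of $X$, but more precisely. For a
schedule fixed in advance, one could simply reweight its sampled members.
This fails for a schedule found by optimization, which may avoid
$\set C_m$ entirely. We therefore move the schedule onto the sample, and
let the reverse measurements check that the move has little effect.

For $0\le m<L$, let $\set D_m$ be the following list of known matrices:
\begin{align*}
  D_{m,m}&=[G_{m+1}-F_m]_m &&\text{on }\set R_{m+1}\times\set C_m,\\
  D_{l,m}&=[G_{l+1}-G_l]_l &&\text{on }\set R_{l+1}\times\set C_m,
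     \quad m<l<L,\\
  D_{*,m}&=[\beta F_m]_m/L &&\text{on }\set N\times\set C_m.
\end{align*}

\begin{definition}[Decoder]\label{def:dec}
Given $s\in[0,1]^N$, put $u_0=s$. For $m=0,\dots,L-1$, find any
$u_{m+1}\in[0,\gamma^{m+1}]^N$ supported on $\set C_{m+1}$ such that
$\|u_{m+1}\|_1\le\|u_m\|_1$ and
\begin{equation}\label{eq:lp}
  |D(u_m-u_{m+1})|\le\omega_m^{-1}D^{\circ2}u_m+\theta
  \qquad\text{for all }D\in\set D_m.
\end{equation}
With $K_m=[F_{m+1}-F_m]_m$ on $\set N\times\set C_{m+1}$, output
\[
  \hat I(s)=\Bigl(F_0s+\sum_{m=0}^{L-1}K_mu_{m+1}\Bigr)_+,\qquad
  \hat r_i(\set S)=\log\Bigl(1+\frac{(a^{(0)}_{ii})^2}
  {1+\hat I_i(\set S)}\Bigr).
\]
\end{definition}

Each step is a linear feasibility problem with at most $N$ variables and
$O(NL)$ constraints.

\subsection{Problem Statement}

As in \cite{SJS}, the rate gap is
$\Delta_i(\set S)=|\hat r_i(\set S)-r_i(\set S)|$.

\begin{definition}[Accuracy]
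A protocol is \emph{$\eps$-accurate} on a class of channels if, for each
fixed channel in the class, with probability at least $3/4$,
\begin{equation}\label{eq:acc}
  \sum_{i\in\set S}\Delta_i(\set S)\le\eps|\set S|
  \qquad\text{for all }\set S\subseteq\set N.
\end{equation}
\end{definition}

We seek the least $M$ for which such a protocol exists. In all converse
results we grant $H'=H$. A protocol is called \emph{ideal} if, in
addition, there is no noise, power and feedback are unlimited, and each
pilot may depend on all earlier observations.

\section{Rate Gap Analysis}

\subsection{Preliminary Results}

Call $z$ an \emph{$m$-estimate} of $x\ge0$ if $0\le z\le x$ and
$x-z\le\sqrt{\beta\omega_mx}$. An $(m+1)$-estimate is also an
$m$-estimate.

\begin{lemma}\label{lem:sketch}
Let $H\in\set H(k,A)$. With probability at least $1-\rho/2$, the sets
$\set C_L$ and $\set R_L$ are empty,
$|a^{(0)}_{ii}-|h_{ii}||\le\nu_0$ for all $i$, and $F_m$ and $G_m$ are
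entrywise $m$-estimates of $X$ for all $m<L$.
\end{lemma}

In the next two lemmas, $\set J$ is a set of at most $4^L$ elements, and
$\set J'$ contains each of them independently with probability $1/2$. The
first lemma says that a random half reveals the large entries of $Dv$ for
all $v\ge0$ at once, after a variance term is subtracted.

\begin{lemma}\label{lem:half}
Let $D,W$ be real matrices with rows indexed by $\set J$ and at most
$4^L$ columns. Suppose that $|D|\le\omega$ and $D^{\circ2}\le\omega W$
for some $\omega>0$. With probability at least $1-2^{-4L}$, for all
vectors $v\ge0$ and all numbers $\zeta\ge0$,
\[
  \sum_{j\in\set J}\bigl((Dv-Wv)_j-\zeta\bigr)_+\le
  \gamma\sum_{j\in\set J'}\bigl((Dv)_j-\zeta\bigr)_+
  +\Lambda\omega\|v\|_1 .
\]
\end{lemma}

Its dual form says that every power allocation can be moved to a random
half.

\begin{lemma}\label{lem:move}
Let $D$ be a real matrix with columns indexed by $\set J$, at most
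$4^L/2$ rows, and $|D|\le\omega$. With probability at least $1-2^{-4L}$,
for all $\mu>0$ and $u\in[0,\mu]^{\set J}$ there is
$u'\in[0,\gamma\mu]^{\set J}$ supported on $\set J'$ with
$\|u'\|_1\le\|u\|_1$ and
\[
  |D(u-u')|\le\omega^{-1}D^{\circ2}u+\Lambda\omega\mu .
\]
\end{lemma}

The proofs are given in Sections~\ref{pf:sketch}--\ref{pf:move}.

\subsection{Two-Way Rate Estimation}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
The protocol uses $M\le C(kL+A\eps^{-2}L^{13})$ non-adaptive pilots. The
expected pilot power of each node, averaged over its phase, is at most
one. For every $H\in\set H(k,A)$, with probability at least $1-\rho$, the
following holds for all $s\in[0,1]^N$ simultaneously. The programs in
Definition~\ref{def:dec} are feasible, and, whichever solutions are
chosen,
\begin{equation}\label{eq:main}
  \sum_{i\in\set N}\Bigl(|\hat I_i(s)-I_i(s)|
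  -\frac\eps4\bigl(1+I_i(s)\bigr)\Bigr)_+\le\frac\eps4\|s\|_1 .
\end{equation}
On the same event \eqref{eq:acc} holds.
\end{theorem}

The proof is given in Section~\ref{pf:main}. The error in \eqref{eq:acc}
scales with the size of the schedule and not with $N$. It does not depend
on the direct gains or on the strength of the $k$ dominant interferers.
Since it holds for all schedules, the controller may optimize over the
estimates.

\begin{corollary}\label{cor:pair}
Assume \eqref{eq:acc}. Let $U_i$ be $1$-Lipschitz functions and
$U(\set S)=\sum_{i\in\set S}U_i(r_i(\set S))$. Let $\hat{\set S}$
maximize $\sum_{i\in\set S}(U_i(\hat r_i(\set S))-\eps)$ over a family of
admissible schedules. Then
\[
  U(\hat{\set S})\ge U(\set S)-2\eps|\set S|
  \qquad\text{for every admissible }\set S.
\]
In particular:
\begin{enumerate}
\item[(a)] If $U_i(r)=r$, $H\in\set H(0,A)$ and all $|h_{ii}|\ge1/2$,
  then $\hat{\set S}$ attains at least $1-18A\eps$ times the optimal sum
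  rate.
\item[(b)] Let $U_i(r)=\min\{\alpha,(r-\bar r_i)_+\}$ for rate
  requirements $\bar r_i$ and a margin $\alpha>0$. If all users of an
  admissible $\set S$ meet their requirements with margin $\alpha$, then
  at least $(1-2\eps/\alpha)|\set S|$ users of $\hat{\set S}$ meet
  theirs.
\end{enumerate}
\end{corollary}

The proof is given in Section~\ref{pf:pair}. In case (b), users that find
their rate too low can withdraw. This only helps the others, so all
remaining requirements are met.

\subsection{Converse Results}

\begin{theorem}\label{thm:conv}
There are absolute constants $c,\eps_0>0$ such that, for $N\ge32$,
$k\ge0$, $A\ge4$ and $\eps\le\eps_0$, every ideal protocol that is
$\eps$-accurate on $\set H(k,A)$ uses
$M\ge c\min\{N,k+A/\eps^2\}$ pilots.
\end{theorem}

An ideal protocol can read $H$ with $N$ pilots, and it can simulate the
protocol of Theorem~\ref{thm:main}. Hence \eqref{eq:law} is the pilot
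complexity of ideal protocols up to a factor $O(\log^{13}N)$. When
$k+A/\eps^2\le N$, the same is true with noise, quantization and no
adaptivity. Without reverse pilots the answer is exponentially larger.

\begin{theorem}\label{thm:oneway}
Let $a\ge1$ and $A=a\log(8a)$, and let $N$ be sufficiently large in terms
of $a$. Suppose that an ideal protocol selects a schedule after at most
$N/a$ forward pilots and no reverse pilots. Then there is
$H\in\set H(0,A)$ with $1/2\le|h_{ii}|\le2$ for all $i$ on which, with
probability at least $0.9$, the selected schedule attains at most
$C/\sqrt a$ times the optimal sum rate.
\end{theorem}

On the same channels, Corollary~\ref{cor:pair}(a) gives any fixed
fraction below one of the optimum with $O(\log^{13}N)$ two-way pilots.
Finally, we justify the mean in \eqref{eq:acc} and the unequal pilot
powers.

\begin{theorem}\label{thm:limits}
There are absolute constants $c,\eps_0>0$ such that the following holds
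on $\set H(0,8)$ for all large $N$.
\begin{enumerate}
\item[(a)] An ideal protocol that, with probability at least $3/4$,
  achieves $\max_{i\in\set S}\Delta_i(\set S)\le\eps_0$ for all $\set S$
  uses $M\ge cN$ pilots.
\item[(b)] If a non-adaptive protocol is $\eps_0$-accurate in the
  presence of noise, and the total pilot energy of a node never exceeds
  $\set E$, then $\set E\ge c\sqrt N$.
\end{enumerate}
\end{theorem}

These theorems are proved in Sections~\ref{pf:conv}--\ref{pf:limits}.

\section{Examples}

Consider a planar network in which the transmitters are at mutual
distance at least one, and likewise the receivers. Suppose that
$x_{ij}\le P/(1+d_{ij})^2$, where $d_{ij}$ is the distance and $P\ge1$.
This covers free-space propagation with arbitrary unknown blocking.
Summing over annuli gives $A=O(P\log N)$ with $k=0$, so
$O(P\eps^{-2}\log^{14}N)$ pilots suffice. Such channels need not be
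compressible. On an unblocked square grid, the interference that remains
after removing the $k$ strongest interferers is of order $P\log(N/k)$.

If the cross channels are independent $\CN(0,a/N)$ variables with
$a\ge1$, then $H\in\set H(0,4a)$ with high probability. This stays true
when the entries are attenuated in any pattern, for example by unknown
user groups. If instead all cross gains are of constant order, then $A$
is of order $N$, and Theorem~\ref{thm:conv} rules out compression on the
corresponding class.

\section{Conclusion}

Compressive rate estimation does not need a compressible channel. With
pilots in both directions, the overhead is set by the number of strong
interferers and the total power of the weak ones. With pilots in one
direction it is linear in the network size.

These are scaling laws. Our constants and the exponent $13$ have not been
optimized, and they are far too large for a practical design. The search
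over schedules remains a hard combinatorial problem, as it is with
perfect channel knowledge. The true power of the logarithm and the exact
tradeoff between pilot length and peak energy are open.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:sketch}}\label{pf:sketch}

\begin{IEEEproof}
Fix $i$ and $m$, and let
$\kappa=\sum_{j\in\set C_m}\min\{1,|h_{ij}|^2/\nu_m^2\}$. This is a sum
of independent variables in $[0,1]$ with
$\E\kappa\le2^{-m}(k+1)+A/\nu_0^2$. Since $\E e^\kappa\le e^{2\E\kappa}$,
we have $\kappa\le b_m/256$ except with probability $e^{-4L}$.

Condition on such a set $\set C_m$, and fix $j\in\set C_m$ and a frame.
After scaling, the observation in the slot of $j$ is $\pm h_{ij}$ plus
collisions plus noise. Apply the union bound to colliding nodes with
$|h_{ij'}|>\nu_m$ and Chebyshev's inequality to the others. The collision
term exceeds $\nu_m/4$ in modulus with probability at most
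$16\kappa/b_m\le1/16$. The noise does so with probability
$e^{-16}\le1/16$. Rounding adds at most $\nu_m/2$. So the report is
within $\nu_m$ of $|h_{ij}|$ with probability at least $7/8$. The median
of $q=8L+1$ reports fails with probability at most
$2^q8^{-q/2}\le2^{-4L}$.

If it does not fail and $i\ne j$, then $z=(F_m)_{ij}$ satisfies
$0\le|h_{ij}|-\sqrt z\le2\nu_m$. Hence
$0\le x_{ij}-z\le4\nu_m|h_{ij}|=\sqrt{\beta\omega_mx_{ij}}$. The reverse
phase is symmetric. Including the event that $\set C_L$ or $\set R_L$ is
nonempty, the failure probability is at most
$4LN^22^{-4L}+2N2^{-L}\le\rho/2$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:half}}\label{pf:half}

\begin{IEEEproof}
By scaling and monotonicity we may assume $\omega=1$, $W=D^{\circ2}$ and
$\|v\|_1=1$. Put $\Gamma=D-W/2$ and $\eta=1/(4L)$.

For $n\ge1$, let $\mathfrak T_n$ be the family of sets
$\{j:(\Gamma\tilde v)_j>y\}$, where $y$ is real and $\tilde v$ is an
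average of $n$ standard basis vectors. Then
$|\mathfrak T_n|\le4^{Ln}(4^L+1)\le4^{3Ln}$. The variables
$Z_j=1-2(1+\eta)\mathbf 1\{j\in\set J'\}$ are independent, with mean
$-\eta$ and range at most $\sqrt8$. Hoeffding's lemma gives
$\E e^{\eta Z_j}\le1$. By Markov's inequality and the union bound,
\begin{equation}\label{eq:sets}
  |\set T|\le2(1+\eta)|\set T\cap\set J'|+40nL^2
  \qquad\text{for all }n\ge1,\ \set T\in\mathfrak T_n,
\end{equation}
except with probability $\sum_{n\ge1}4^{3Ln}e^{-10nL}\le2^{-4L}$. Assume
\eqref{eq:sets}.

Fix $v$ and $\zeta$, and write $f=Dv$ and $w=Wv$. Let $\tilde v$ be the
average of $n$ basis vectors drawn independently from the distribution
$v$. Since $|\Gamma|\le\frac32|D|$, the entry $(\Gamma\tilde v)_j$ is an
average of independent variables that have variance at most $\frac94w_j$
and lie within $3$ of their mean $f_j-w_j/2$. By Bernstein's inequality,
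except with probability $2e^{-2L}$, it differs from this mean by at most
\[
  \sqrt{9w_jL/n}+4L/n\le w_j/2+10L/n .
\]
As $2e^{-2L}4^L<1$, some $\tilde v$ satisfies
\[
  f-w-10L/n\le\Gamma\tilde v\le f+10L/n .
\]

For $0<t\le1$ choose $n=\lceil40L^2/t\rceil\le41L^2/t$, so that
$10L/n\le\eta t$. Applying \eqref{eq:sets} to
$\set T=\{j:(\Gamma\tilde v)_j>\zeta+t\}$ gives
\[
  |\{j\in\set J:f_j-w_j-\zeta>(1+\eta)t\}|\le
  2(1+\eta)|\{j\in\set J':f_j-\zeta>(1-\eta)t\}|+\frac{1640L^4}{t}.
\]
The left side vanishes for $t>1$ because $f\le1$. Its integral over
$(0,4^{-L})$ is at most $1$. Integrating the inequality over
$[4^{-L},1]$ therefore yields
\[
  \frac1{1+\eta}\sum_{j\in\set J}(f_j-w_j-\zeta)_+\le
  \frac{2(1+\eta)}{1-\eta}\sum_{j\in\set J'}(f_j-\zeta)_+
  +1640L^5\log4+1 .
\]
Since $\eta\le1/16$, we have $2(1+\eta)^2/(1-\eta)\le2(1+4\eta)=\gamma$
and $(1+\eta)(1640L^5\log4+1)\le\Lambda$.
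\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:move}}\label{pf:move}

\begin{IEEEproof}
Let $\bar D$ consist of the rows of $D$ and of $-D$, and let
$\bar W=\bar D^{\circ2}/\omega$. Assume the conclusion of
Lemma~\ref{lem:half} for $\bar D^T$ and $\bar W^T$. Fix $\mu$ and $u$.
Let $\set U$ be the polytope of all $u'\in[0,\gamma\mu]^{\set J}$
supported on $\set J'$ with $\|u'\|_1\le\|u\|_1$. For every probability
vector $v$ and every $\zeta\ge0$,
\begin{align*}
  v^T(\bar D-\bar W)u
  &\le\zeta\|u\|_1+\mu\sum_{j\in\set J}
     \bigl((\bar D^Tv-\bar W^Tv)_j-\zeta\bigr)_+\\
  &\le\zeta\|u\|_1+\gamma\mu\sum_{j\in\set J'}
     \bigl((\bar D^Tv)_j-\zeta\bigr)_++\Lambda\omega\mu .
\end{align*}
By linear programming duality, the minimum over $\zeta\ge0$ of the first
two terms in the last line equals $\max_{u'\in\set U}v^T\bar Du'$. Hence
\[
  \max_v\min_{u'\in\set U}v^T\bigl(\bar D(u-u')-\bar Wu\bigr)
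  \le\Lambda\omega\mu .
\]
By the minimax theorem one $u'$ works for all $v$, which is the claim.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{IEEEproof}
We have $\nu_0^{-2}=48\Lambda/(\beta\theta)=O(L^{11}/\eps^2)$. Hence
$M=2(8L+1)\sum_mb_m=O(kL+AL^{13}/\eps^2)$. The expected energy of a node
is
\[
  (8L+1)\sum_{m<L}2^{-m}\frac{256}{\nu_m^2}
  =(8L+1)\frac{256L}{\nu_0^2}\le\frac M2 .
\]
The error bound is proved in six steps.

\emph{Step 1: Clipping.} Let $z,z'$ be $m$-estimates of $x$, where $z'=x$
is allowed. Put $b=[\beta x]_m$. Then
\begin{gather}
  [z'-z]_m^2\le\omega_mb,\label{eq:c1}\\
  0\le x-z-[x-z]_m\le\beta x,\label{eq:c2}\\
  \bigl|b-[\beta z]_m-\beta[x-z]_m\bigr|\le\beta b.\label{eq:c3}
\end{gather}
Indeed, \eqref{eq:c1} follows from $|z'-z|^2\le\beta\omega_mx$. If
$\beta x\le\omega_m$, nothing is clipped and the expressions bounded in
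\eqref{eq:c2} and \eqref{eq:c3} vanish. Otherwise $b=\omega_m$ and
$x-z\le\beta x$. This gives \eqref{eq:c2}, and it shows that both
$b-[\beta z]_m$ and $\beta[x-z]_m$ lie in $[0,\beta b]$.

If $z'$ is an $(m+1)$-estimate, we also have
\begin{equation}\label{eq:c4}
  \bigl|[x-z]_m-[z'-z]_m-[x-z']_{m+1}\bigr|\le4b .
\end{equation}
For $\beta x\le\omega_{m+1}$ nothing is clipped and the left side is
zero. Otherwise it is at most $2\omega_m\le4b$.

\emph{Step 2: The good event.} Put $B_m=[\beta X]_m$, so that
$B_{m+1}\le B_m$. Put $E_m=[X-F_m]_m$ on $\set N\times\set C_m$. On
$\set R_l\times\set C_m$ define
\[
  E_{l,m}=\begin{cases}E_m,&l\le m,\\ [X-G_l]_l,&l>m.\end{cases}
\]
Let $\lambda_l=6(L-l)$. We use three families of events.

First, we assume the conclusion of Lemma~\ref{lem:sketch}.

Second, for each $m<L$, stack the matrices in $\set D_m$. The stack has
at most $(L+1)N\le4^L/2$ rows, and its entries are bounded by $\omega_m$.
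It is determined by the reverse phase and the forward stages up to $m$.
It is therefore independent of the coins that select $\set C_{m+1}$ from
$\set C_m$, and we assume the conclusion of Lemma~\ref{lem:move} for it.
Since $\Lambda\omega_m\gamma^m\le\theta$, all programs \eqref{eq:lp} are
then feasible.

Third, for $l,m<L$, restrict $B=B_{l\vee m}$ to $\set R_l\times\set C_m$
and consider the block matrices
\begin{equation}\label{eq:block}
  D=\bigl(E_{l,m}-(\lambda_l-1)B,\ \ -E_{l,m}-(\lambda_l-1)B\bigr),
  \qquad W=(B,\ B).
\end{equation}
They are determined by the forward phase and the reverse stages up to
$l$, so they are independent of the coins that select $\set R_{l+1}$ from
$\set R_l$. Thus, except with probability $2^{-4L}$, the conclusion of
Lemma~\ref{lem:half} with $\omega=36L^2\omega_l$ holds for them whenever
its hypotheses do. On the first event they do hold: \eqref{eq:c1} and
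$B\le\omega_l$ give $|D|\le6L\sqrt{\omega_lB}$.

The total failure probability is at most
$\rho/2+(L+L^2)2^{-4L}\le\rho$. None of these events depends on $s$, and
the rest of the proof is deterministic. Fix $s$ and any solutions $u_m$,
and put $d_m=u_m-u_{m+1}$ and $w_m=u_m+u_{m+1}$. Note that $u_L=0$.

\emph{Step 3: From the sampled receivers to all receivers.} We claim that
for each $m<L$ there is a vector $\xi_m\ge0$ with
\begin{equation}\label{eq:gen}
  |E_md_m|\le6LB_mw_m+L\theta+\xi_m,\qquad
  \|\xi_m\|_1\le144L^3\theta\|s\|_1 .
\end{equation}
Fix a sign $\sigma$ and define
\[
  \Xi_l=\sum_{i\in\set R_l}\Bigl(\bigl(\sigma E_{l,m}d_m
  -\lambda_lB_{l\vee m}w_m\bigr)_i-(L-l)\theta\Bigr)_+ ,
\]
so that $\Xi_L=0$. Use Lemma~\ref{lem:half} for \eqref{eq:block}, with
$v=(u_m,u_{m+1})$ if $\sigma=1$ and $v=(u_{m+1},u_m)$ if $\sigma=-1$.
Since $\|v\|_1\le2\|s\|_1$, it gives
\[
  \Xi_l\le\gamma\sum_{i\in\set R_{l+1}}\Bigl(\bigl(\sigma E_{l,m}d_m
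  -(\lambda_l-1)B_{l\vee m}w_m\bigr)_i-(L-l)\theta\Bigr)_+
  +24L^22^{-l}\theta\|s\|_1 .
\]
On $\set R_{l+1}$ we have
\[
  \sigma E_{l,m}d_m\le\sigma E_{l+1,m}d_m+5B_{l\vee m}w_m+\theta .
\]
For $l<m$ this is trivial, because $E_{l,m}=E_{l+1,m}$ there. For
$l\ge m$, inequality \eqref{eq:c4} gives
$|E_{l,m}-D_{l,m}-E_{l+1,m}|\le4B_l$, while \eqref{eq:lp} and
\eqref{eq:c1} give $|D_{l,m}d_m|\le B_lu_m+\theta$.

Since $\lambda_l-6=\lambda_{l+1}$ and $B_{(l+1)\vee m}\le B_{l\vee m}$,
we obtain
\[
  \Xi_l\le\gamma\,\Xi_{l+1}+24L^22^{-l}\theta\|s\|_1 .
\]
As $\gamma^l2^{-l}\le3$, it follows that $\Xi_0\le72L^3\theta\|s\|_1$.
Adding the bounds for the two signs proves \eqref{eq:gen}.

\emph{Step 4: The variance terms stay small.} Let $p_m=B_mu_m$ and
$p_m'=B_mu_{m+1}$. The constraint \eqref{eq:lp} for $D_{*,m}$ implies
$|[\beta F_m]_md_m|\le p_m/L+L\theta$. By \eqref{eq:c3} and
\eqref{eq:gen},
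\begin{align*}
  p'_m-p_m&\le|[\beta F_m]_md_m|+\beta|E_md_m|+\beta B_mw_m\\
  &\le p_m/L+(6L+1)\beta(p_m+p_m')+2L\theta+\beta\xi_m .
\end{align*}
Now $(6L+1)\beta\le1/L$ and $(L+2)/(L-1)\le1+4/L$. Therefore
\[
  p_{m+1}\le p_m'\le(1+4/L)(p_m+2L\theta+\beta\xi_m).
\]
Put $\xi=\sum_m\xi_m$. Since $p_0\le\beta Xs$, all $p_m$ and $p_m'$ are
bounded by
\[
  \bar p=e^4\bigl(\beta Xs+2L^2\theta+\beta\xi\bigr).
\]
This bound involves the interference of $s$ itself, and not $A$. That is
why $M$ is linear in $A$.

\emph{Step 5: Telescoping.} Because $u_0=s$ and $u_L=0$,
\[
  Xs-F_0s-\sum_{m<L}K_mu_{m+1}=(X-F_0-E_0)s
  +\sum_{m<L}\bigl(E_md_m+(E_m-K_m-E_{m+1})u_{m+1}\bigr).
\]
Bound the three kinds of terms by \eqref{eq:c2}, \eqref{eq:gen} and
\eqref{eq:c4}. Taking the positive part in $\hat I$ cannot increase the
error, so
\[
  |\hat I(s)-Xs|\le\beta Xs+L(12L+4)\bar p+L^2\theta+\xi
  \le\delta Xs+\delta+2\xi .
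\]
Here we used $e^4L(12L+4)\le710L^2$. Finally,
$2\|\xi\|_1\le288L^4\theta\|s\|_1\le\delta\|s\|_1$. This proves
\eqref{eq:main}.

\emph{Step 6: Rates.} Let $s$ be the indicator of $\set S$, and let $y_i$
be the $i$th summand in \eqref{eq:main}. Then
\[
  1+\hat I_i\le(1+I_i)(1+\delta+y_i),\qquad
  (1-\delta)(1+I_i)\le(1+\hat I_i)(1+y_i).
\]
Hence $|\log(1+\hat I_i)-\log(1+I_i)|\le2\delta+y_i$. For $t\ge0$, the
function $\log(1+a^2e^{-t})$ is $1$-Lipschitz in each of $a$ and $t$.
Thus $\Delta_i(\set S)\le\nu_0+2\delta+y_i\le3\delta+y_i$. Summing over
$i\in\set S$ gives \eqref{eq:acc}.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:pair}}\label{pf:pair}

\begin{IEEEproof}
By \eqref{eq:acc}, the maximized objective lies between
$U(\set S)-2\eps|\set S|$ and $U(\set S)$ for every $\set S$. This gives
the first claim. In (a), every scheduled user has rate at least
$\log(1+\frac1{4(1+A)})\ge\frac1{9A}$, so $|\set S|\le9AU(\set S)$. In
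(b), $U(\set S)=\alpha|\set S|$, and $U(\hat{\set S})$ is at most
$\alpha$ times the number of satisfied users.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{pf:conv}

If $g$ has $q$ independent $\CN(0,1)$ entries, Chernoff's bound gives
\begin{equation}\label{eq:chi}
  \Pr\{\|g\|_2^2>4q\}\le(2e^{-2})^q,\qquad
  \Pr\{\|g\|_2^2<q/4\}\le e^{-q/2}.
\end{equation}

For $d\le N/2$, the \emph{block channel} of a $d\times d$ matrix $V$ has
$d$ victim links and $d$ other links called interferers. The matrix $V$
holds the channels from the interferers to the victims. All other cross
channels are zero, and $h_{ii}=1$. A victim with interference $I$ has the
rate $\chi(I)=\log(1+\frac1{1+I})$, and
$|\chi'(I)|=\frac1{(1+I)(2+I)}$.

Let $Y$ be a $d\times d$ matrix of independent $\CN(0,1)$ entries and let
$V=Y/\sqrt n$. A pilot reveals at most one product $Y\phi$ or $\psi^TY$.
By the \emph{transcript} we mean the coins of the protocol and all its
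observations. Given the transcript,
\begin{equation}\label{eq:post}
  Y\ \text{is distributed as}\ Y_0+PY'Q .
\end{equation}
Here $Y_0$ is known, $Y'$ is an independent copy of $Y$, and $P$ and $Q$
are the orthogonal projections onto the complements of the vectors
$\bar\psi$ and $\phi$, respectively. Both have rank at least $d-M$. This
standard fact (compare \cite{SAR}) follows by induction: each new pilot
is fixed given the past, and orthogonal components of a Gaussian matrix
are independent.

\begin{IEEEproof}
Take $\eps_0=10^{-7}$ and put
\[
  n_0=\lfloor10^{-12}\eps^{-2}\rfloor,\qquad
  d=\bigl\lfloor\min\{N/2,\max\{k,An_0/4\}\}\bigr\rfloor,\qquad
  n=\min\{n_0,d\}.
\]
Then $16\le n\le d$, and $d\le k$ or $d\le An/4$. By \eqref{eq:chi}, the
block channel of $Y/\sqrt n$ lies in $\set H(k,A)$ with probability at
least $0.99$. Since $d\ge c\min\{N,k+A/\eps^2\}$, it suffices to refute
$M\le d/100$.

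Independently of everything else, choose a uniform set $\set T$ of $n$
victims, a uniform set $\set J$ of $n$ interferers, and a uniform
$i\in\set T$. Let $\set S=\set T\cup\set J$. If \eqref{eq:acc} holds,
then at least half of the users in $\set T$ have rate gap at most
$4\eps$. Thus
\begin{equation}\label{eq:lb}
  \Pr\{\Delta_i(\set S)\le4\eps\}\ge0.99\cdot\tfrac34\cdot\tfrac12>0.37 .
\end{equation}

By Markov's inequality, $P_{ii}\ge1/2$ and
$\sum_{j\in\set J}Q_{jj}\ge n/2$ both hold except with probability
$0.04$. Condition on the transcript and on such $\set T,\set J,i$. By
\eqref{eq:post}, the vector $(Y_{ij})_{j\in\set J}$ is Gaussian. The
eigenvalues of its covariance lie in $[0,1]$ and sum to at least $n/4$,
so at least $n/8$ of them are at least $1/8$.

Its squared norm $nI_i(\set S)$ is a sum of independent terms
$|\mu+\sqrt\lambda g|^2$ with $g\sim\CN(0,1)$, one for each eigenvalue
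$\lambda$. The characteristic function of such a term has modulus at most
$(1+\lambda^2t^2)^{-1/2}$. That of the sum is therefore bounded by
\[
  (1+t^2/64)^{-n/16}\le(1+nt^2/1024)^{-1}.
\]
By Fourier inversion, $I_i(\set S)$ has conditional density at most
$16\sqrt n$.

The estimate $\hat r_i(\set S)$ is fixed by the conditioning. The values
$I\in[0,20]$ with $|\chi(I)-\hat r_i(\set S)|\le4\eps$ lie in an interval
of length $8\cdot462\,\eps$. Unconditionally $\E I_i(\set S)=1$, so
$\Pr\{I_i(\set S)>20\}\le0.05$. Altogether,
\[
  \Pr\{\Delta_i(\set S)\le4\eps\}\le0.04+0.05+6\cdot10^4\eps\sqrt n
  \le0.15,
\]
which contradicts \eqref{eq:lb}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:oneway}}\label{pf:oneway}

\begin{IEEEproof}
Let $g$ have $N$ independent $\CN(0,1)$ entries, and put
$h_{ij}=\mathbf 1\{i=j\}+\sqrt{a/N}\,g_j$. A forward pilot $\phi$ reveals
only $\phi^Tg$. Let $\Omega$ be the event that $|g_j|^2\le\log(8a)$ for
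all $j$. Then $\Pr\{\Omega\}=(1-\frac1{8a})^N\ge e^{-N/(4a)}$. On
$\Omega$ we have $H\in\set H(0,A)$, and $1/2\le|h_{ii}|\le2$ once
$N\ge4A$.

Given $\Omega$, the set $\set S^*=\{j:|g_j|^2\le a^{-1/2}\}$ has size
between $N/(4\sqrt a)$ and $2N/\sqrt a$ with probability tending to one.
Its users then see interference at most $2$. So the optimal sum rate is
at least $|\set S^*|\log(13/12)\ge N/(52\sqrt a)$.

Let $\hat{\set S}$ be the selected schedule. If $|\hat{\set S}|<2N/a$,
its sum rate is at most $8N/a$. Otherwise, consider the space of vectors
that are supported on $\hat{\set S}$ and orthogonal to all conjugated
pilots. Its dimension is at least
$|\hat{\set S}|-N/a\ge|\hat{\set S}|/2\ge N/a$. Under the unconditioned
law, and given the transcript, the projection of $g$ onto this space is
standard Gaussian. By \eqref{eq:chi}, the event
\[
  |\hat{\set S}|\ge2N/a\quad\text{and}\quad
  \sum_{j\in\hat{\set S}}|g_j|^2<|\hat{\set S}|/8
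\]
has probability at most $e^{-N/(2a)}$. Given $\Omega$, its probability is
therefore at most $e^{-N/(4a)}$.

Outside this event, a schedule with $|\hat{\set S}|\ge2N/a$ has
$1+I_i(\hat{\set S})\ge a|\hat{\set S}|/(8N)$ for all $i$. Its sum rate
is then at most $32N/a$. Hence, given $\Omega$, the ratio to the optimum
is at most $1664/\sqrt a$ with probability tending to one. Averaging
gives a fixed $H$ as claimed.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:limits}}\label{pf:limits}

\begin{IEEEproof}
Let $d=\lfloor N/2\rfloor$ and $\eps_0=10^{-7}$.

(a) Use the block channel of $Y/\sqrt d$ and suppose $M\le d/100$. Let
$\tilde Y$ be an independent draw from the law of $Y$ given the
transcript. With probability at least $0.48$, the same estimates meet the
guarantee for both channels, and both gain matrices have row sums at
most $4$.

For a uniform pair $(i,j)$ we have $P_{ii}Q_{jj}\ge1/4$ except with
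probability $0.04$. In that case $Y_{ij}$ has conditional density at most
$4/\pi$ in the plane, so $|Y_{ij}|^2$ has conditional density at most
$4$. Thus
\[
  \Pr\bigl\{\bigl||Y_{ij}|^2-|\tilde Y_{ij}|^2\bigr|\le1/800\bigr\}
  \le0.05 .
\]
With probability at least $0.9$, the difference therefore exceeds $1/800$
for at least half of all pairs. Then some row $i$ satisfies
$\sum_j|x_{ij}-\tilde x_{ij}|\ge1/1600$. Keeping the differences of one
sign gives a set $\set J$ of interferers whose interference at $i$
differs by at least $1/3200$ between the two channels.

Since $|\chi'|\ge1/30$ on $[0,4]$, the two values of
$r_i(\set J\cup\{i\})$ differ by more than $2\eps_0$. As $0.48+0.9>1$,
this is a contradiction.

(b) Let $\sigma,\tau\in\{\pm1\}^d$ be independent and uniform. Use the
block channel with $V_{ij}=\sqrt{(1+\sigma_i\tau_j)/d}\;Y_{ij}$, which
lies in $\set H(0,8)$ with probability tending to one.

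Condition on the coins of the protocol. After the known direct links are
subtracted, the vector of all observations is
$z=\sum_{i,j}V_{ij}a_{ij}+\text{noise}$, with fixed vectors $a_{ij}$
satisfying $\|a_{ij}\|_2^2\le2\set E$. Given $\sigma$ and $\tau$, it is
centered Gaussian with covariance $\Sigma=\Sigma_0+\Theta$, where
\[
  \Sigma_0=\mathrm{Id}+\frac1d\sum_{i,j}a_{ij}a_{ij}^H,\qquad
  \Theta=\frac1d\sum_{i,j}\sigma_i\tau_ja_{ij}a_{ij}^H .
\]
All eigenvalues of $\Sigma$ and $\Sigma_0$ are at least one. The
symmetrized Kullback--Leibler divergence between the two Gaussian laws is
thus $\tr(\Sigma_0^{-1}\Theta\Sigma^{-1}\Theta)\le\|\Theta\|_F^2$. The
products $\sigma_i\tau_j$ are uncorrelated. So the mutual information
between $(\sigma,\tau)$ and the transcript is at most
$\E\|\Theta\|_F^2\le4\set E^2$.

Now let the controller choose victims $\set T$ and interferers $\set J$
with $|\set T|,|\set J|\ge d/3$ so as to maximize the mean of
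$\hat r_i(\set T\cup\set J)$ over $i\in\set T$. Under \eqref{eq:acc},
each such mean is off by at most $6\eps_0$. With probability tending to
one, the interference-free pair $\{i:\sigma_i=1\}$, $\{j:\tau_j=-1\}$ is
a candidate. The true mean of the chosen pair is then at least
$\log2-12\eps_0$. Since $|\chi'|\ge1/90$ on $[0,8]$,
\[
  \sum_{i\in\set T,\,j\in\set J}|V_{ij}|^2\le1080\,\eps_0d<d/200 .
\]

By \eqref{eq:chi} and a union bound over at most $4^d$ submatrices, with
probability tending to one every submatrix of $Y$ with at least $d/10$
rows and at least $d/10$ columns has squared Frobenius norm at least
$d^2/400$. Consequently, with probability at least $1/2$, one of $\set T$
and $\set J$ contains fewer than $d/10$ indices of positive sign.

If the signs were independent of the transcript, Hoeffding's inequality
would bound the probability of this event by $2e^{-2d/75}$. By the data
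processing inequality, the mutual information is at least $d/75-2$.
Therefore $4\set E^2\ge d/75-2$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{SJS} J.~Schreck, P.~Jung, and S.~Sta\'nczak, ``Compressive rate
estimation with applications to device-to-device communications,''
arXiv:1504.07365, 2015.

\bibitem{ZLG} L.~Zhang, J.~Luo, and D.~Guo, ``Neighbor discovery for
wireless networks via compressed sensing,'' arXiv:1012.1007, 2010.

\bibitem{YDN} J.~Yang, S.~C. Draper, and R.~Nowak, ``Learning the
interference graph of a wireless network,'' arXiv:1208.0562, 2012.

\bibitem{FlashLinQ} X.~Wu \emph{et al.}, ``FlashLinQ: A synchronous
distributed scheduler for peer-to-peer ad hoc networks,''
\emph{IEEE/ACM Trans. Netw.}, vol.~21, no.~4, 2013.

\bibitem{SBH} C.~Shi, R.~A. Berry, and M.~L. Honig, ``Adaptive
beamforming in interference networks via bi-directional training,''
arXiv:1003.4764, 2010.

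\bibitem{Fixed} N.~Amsel, T.~Chen, F.~D. Keles, D.~Halikias, C.~Musco,
and C.~Musco, ``Fixed-sparsity matrix approximation from matrix-vector
products,'' arXiv:2402.09379, 2024.

\bibitem{MR} C.~Musco and I.~Ramesh, ``Nearly instance optimal sparse
matrix approximation from matrix-vector products,'' arXiv:2606.12179,
2026.

\bibitem{Structured} N.~Amsel, P.~Avi, T.~Chen, F.~D. Keles, C.~Hegde,
C.~Musco, C.~Musco, and D.~Persson, ``Query efficient structured matrix
learning,'' arXiv:2507.19290, 2025.

\bibitem{FK} A.~Frieze and R.~Kannan, ``Quick approximation to matrices
and applications,'' \emph{Combinatorica}, vol.~19, no.~2, 1999.

\bibitem{DKM} P.~Drineas, R.~Kannan, and M.~W. Mahoney, ``Fast Monte
Carlo algorithms for matrices III: Computing a compressed approximate
matrix decomposition,'' \emph{SIAM J. Comput.}, vol.~36, no.~1, 2006.

\bibitem{RV} M.~Rudelson and R.~Vershynin, ``Sampling from large
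matrices: An approach through geometric functional analysis,''
\emph{J. ACM}, vol.~54, no.~4, 2007.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton, ``Finding
frequent items in data streams,'' in \emph{Proc. ICALP}, 2002.

\bibitem{IW} P.~Indyk and D.~Woodruff, ``Optimal approximations of the
frequency moments of data streams,'' in \emph{Proc. STOC}, 2005.

\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak, ``Streaming
algorithms via precision sampling,'' in \emph{Proc. FOCS}, 2011.

\bibitem{Giles} M.~B. Giles, ``Multilevel Monte Carlo path simulation,''
\emph{Oper. Res.}, vol.~56, no.~3, 2008.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de
B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole
Polytechnique, 1980--1981.

\bibitem{SFBL} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee,
``Boosting the margin: A new explanation for the effectiveness of voting
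methods,'' \emph{Ann. Statist.}, vol.~26, no.~5, 1998.

\bibitem{Talagrand} M.~Talagrand, ``Embedding subspaces of $L_1$ into
$\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol.~108, no.~2, 1990.

\bibitem{SAR} M.~Simchowitz, A.~El~Alaoui, and B.~Recht, ``Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law,''
in \emph{Proc. STOC}, 2018.

\end{thebibliography}
\end{document}
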